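\documentclass[preprint,3p,times]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Edgeworth Expansion for Semi-hard Triplet Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give an elementary, self-contained proof of Kimura's Edgeworth expansion for the semi-hard triplet loss.
It rests on the binomial theorem, an integral formula for the absolute value, and the monotonicity of a distribution function.
No Edgeworth theorem, local limit theorem, smoothing inequality or inversion theorem is quoted.
Under a fourth moment and Cram\'er's condition, which is weaker than the existence of a density, the remainder is at most $C\alpha/N$ for every margin $\alpha$ and every batch size $N$.
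The original statement needs two corrections: the loss must be evaluated at the normalized batch statistic, and the sign of the skewness term must be reversed.
An exactly solvable example shows that both are necessary.
\end{abstract}

\end{frontmatter}

\section{Introduction}
The triplet loss trains an embedding to place an anchor nearer to a sample of its own class than to a sample of another class, by a prescribed margin~\cite{weinberger}.
Semi-hard mining~\cite{schroff} keeps the triplets that are ordered correctly but fall short of that margin.
Kimura~\cite[Theorem~3.3]{kimura} expanded the resulting loss into a Gaussian term, a skewness term of order $N^{-1/2}$, and a remainder $O(N^{-1})$.
The argument there inserts an Edgeworth expansion of the density and evaluates truncated Gaussian moments up to order four.
The density expansion carries the whole error estimate, and it is not proved there.
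One can complete the argument by using instead Cram\'er's expansion of the distribution function~\cite{cramer}, whose standard proof passes through Fourier inversion and Esseen's smoothing inequality~\cite{esseen,feller,petrov}.
Fang and Liu~\cite{fang} give a longer proof by Stein's method, for laws having a component with density bounded below.

This note proves the expansion of the loss from first principles in about a page.
The smoothing inequality serves to discard high frequencies.
Under Cram\'er's condition these are exponentially small, so it is enough to give them an integrable weight, and a plain average over an interval of length $1/N$ does that.
The loss is then an integral of the distribution function, and one antiderivative yields both coefficients.
The individual devices are classical.
The closest antecedent is Cram\'er's own proof~\cite{cramer}, which integrates the error over a short interval against a fractional power and then uses monotonicity.
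The monotonicity step also appears in~\cite[Lemma~7.1]{vershynin} and, combined with Esseen's inequality, in~\cite{he}.
Formula~\eqref{eq:abs} below is the usual tool for absolute and positive-part moments~\cite{vonbahr,pinelis}, and Lemma~\ref{lem:cf} is a form of the textbook estimate for characteristic functions.
Our contribution is to combine these so that nothing else is needed, and to correct the statement.

\section{Preliminary}
Let $\Delta$ be the anchor--negative distance minus the anchor--positive distance of a random triplet.
We assume $\mathbb{E}\Delta^4<\infty$, and write $\mu$ for the mean and $\sigma^2>0$ for the variance of $\Delta$.
Put $Y\coloneqq(\Delta-\mu)/\sigma$, $\gamma\coloneqq\mathbb{E}Y^3$ and $\psi(u)\coloneqq\mathbb{E}e^{iuY}$.
Our only other assumption is Cram\'er's condition,
\begin{equation}
    \sup_{|u|\ge\delta}|\psi(u)|<1\qquad\text{for every }\delta>0. \label{eq:cramer}
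\end{equation}
It holds whenever $\Delta$ has a density, as is assumed in~\cite[Eq.~(7)]{kimura}.
Indeed, $\psi$ is continuous, it then vanishes at infinity by the Riemann--Lebesgue lemma, and $|\psi(u)|=1$ with $u\neq0$ would confine $Y$ to a countable set.

Let $Z_N\coloneqq(Y_1+\dots+Y_N)/\sqrt N$, where the $Y_j$ are independent copies of $Y$.
For a margin $\alpha>0$, set
\begin{equation}
    \ell_\alpha(x)\coloneqq(\alpha-x)1_{\{0<x<\alpha\}},\qquad
    \mathcal{L}_N(\alpha)\coloneqq\mathbb{E}\,\ell_\alpha(\mu+\sigma Z_N). \label{eq:loss}
\end{equation}
In~\cite{kimura} the loss is written as $\mathbb{E}\,\ell_\alpha(\Delta)$, which does not depend on $N$.
The proof there, however, replaces the density of $Y$ by an expansion for that of $Z_N$, so the quantity being expanded is $\mathcal{L}_N(\alpha)$.
Section~\ref{sec:remarks} shows that the literal reading is false.

Let $F$ be the distribution function of $Z_N$, and let $\Phi$ and $\phi$ be the standard normal distribution function and density.
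Define
\begin{equation*}
    \varepsilon\coloneqq\frac{\gamma}{6\sqrt N},\qquad
    G(z)\coloneqq\Phi(z)+\varepsilon(1-z^2)\phi(z),\qquad R\coloneqq F-G.
\end{equation*}
The finite signed measure $dR$ has total mass zero and a finite first absolute moment.
Since $G'=\phi-\varepsilon\phi'''$, its Fourier transform is
\begin{equation*}
    D(t)\coloneqq\int_{\mathbb{R}} e^{itz}\,dR(z)=\psi(t/\sqrt N)^N-e^{-t^2/2}\bigl(1+\varepsilon(it)^3\bigr).
\end{equation*}
Throughout, $C$ denotes a constant that depends only on the law of $Y$ and may change between occurrences.

\section{Main Results}
We begin with a bound on $D$ that holds on the whole line.
\begin{lemma}
    \label{lem:cf}
    There are $\delta>0$ and $\rho\in[0,1)$, depending only on the law of $Y$, such that for all $N\ge1$ and $t\in\mathbb{R}$,
    \begin{equation*}
        |D(t)|\le\frac CN(t^4+t^6)e^{-t^2/4}+\rho^N1_{\{|t|>\delta\}}.
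    \end{equation*}
\end{lemma}
\begin{proof}
    Since $\mathbb{E}Y^4<\infty$, Taylor's formula gives $\psi(u)=1-u^2/2+\gamma(iu)^3/6+O(u^4)$. Hence
    \begin{equation*}
        w(u)\coloneqq e^{u^2/2}\psi(u)-1=\gamma(iu)^3/6+O(u^4)\qquad(|u|\le1).
    \end{equation*}
    Choose $\delta\in(0,1]$ with $|w(u)|\le u^2/4$ for $|u|\le\delta$, and let $\rho$ be the supremum in~\eqref{eq:cramer}.

    If $|t|\le\delta\sqrt N$, write $w=w(t/\sqrt N)$, so that
    \begin{equation*}
        e^{t^2/2}D(t)=\bigl[(1+w)^N-1-Nw\bigr]+\bigl[Nw-\varepsilon(it)^3\bigr].
    \end{equation*}
    By the binomial theorem, the first bracket has modulus at most $\sum_{k\ge2}|Nw|^k/k!\le|Nw|^2e^{|Nw|}\le Ct^6e^{t^2/4}/N$.
    The second has modulus at most $Ct^4/N$.

    If $|t|>\delta\sqrt N$, then $|\psi(t/\sqrt N)|^N\le\rho^N$.
    Moreover $1\le t^4/(\delta^4N)$ and $|t|^3/\sqrt N\le t^4/(\delta N)$, so $|1+\varepsilon(it)^3|\le Ct^4/N$.
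\end{proof}
To return from $D$ to $R$, we use the formula
\begin{equation}
    |z|=\frac1\pi\int_{\mathbb{R}}\frac{1-\cos tz}{t^2}\,dt. \label{eq:abs}
\end{equation}
Rescaling $t$ proves it up to the value of the positive constant, and that value plays no role below.
\begin{proposition}
    \label{prp:cdf}
    For all $N\ge1$ and $x\in\mathbb{R}$, we have $|R(x)|\le C/N$.
\end{proposition}
\begin{proof}
    Let $y=x+1/N$.
    Integrate the identity $\int_x^y1_{\{z\le s\}}\,ds=\frac12\bigl(y-x+|z-y|-|z-x|\bigr)$ against $dR(z)$, which has mass zero, and apply~\eqref{eq:abs}:
    \begin{equation}
        \int_x^yR(s)\,ds=\frac12\int_{\mathbb{R}}\bigl(|z-y|-|z-x|\bigr)\,dR(z)
        =\frac1{2\pi}\int_{\mathbb{R}}\operatorname{Re}\bigl[(e^{-itx}-e^{-ity})D(t)\bigr]\frac{dt}{t^2}. \label{eq:average}
    \end{equation}
    Fubini's theorem applies because the integrand in~\eqref{eq:abs} is nonnegative and $dR$ has a finite first absolute moment.
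    Bound $|e^{-itx}-e^{-ity}|$ by $|t|/N$ against the first term of Lemma~\ref{lem:cf}, and by $2$ against the second.
    This gives, for every $x$,
    \begin{equation}
        \left|N\int_x^{x+1/N}R(s)\,ds\right|\le\frac CN+CN\rho^N\le\frac CN. \label{eq:small}
    \end{equation}
    Since $F$ is nondecreasing and $|G'|\le C$,
    \begin{equation*}
        R(x-s)-\frac CN\le R(x)\le R(x+s)+\frac CN\qquad(0\le s\le1/N).
    \end{equation*}
    Average over $s$, and use~\eqref{eq:small} at $x-1/N$ and at $x$.
\end{proof}
One integration now gives the expansion of the loss.
\begin{theorem}
    \label{thm:main}
    Assume $\mathbb{E}\Delta^4<\infty$ and~\eqref{eq:cramer}, and put $a\coloneqq-\mu/\sigma$ and $b\coloneqq(\alpha-\mu)/\sigma$.
    For all $\alpha>0$ and $N\ge1$,
    \begin{equation*}
        \left|\mathcal{L}_N(\alpha)-\mathcal{L}^{(0)}_\alpha-\frac1{\sqrt N}\mathcal{L}^{(1)}_\alpha\right|\le\frac{C\alpha}N,
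    \end{equation*}
    where
    \begin{align*}
        \mathcal{L}^{(0)}_\alpha&=(\alpha-\mu)\bigl[\Phi(b)-\Phi(a)\bigr]+\sigma\bigl[\phi(b)-\phi(a)\bigr],\\
        \mathcal{L}^{(1)}_\alpha&=\frac\gamma6\Bigl\{(\alpha-\mu)\bigl[\phi(b)-\phi(a)\bigr]+\alpha a^2\phi(a)\Bigr\}.
    \end{align*}
\end{theorem}
\begin{proof}
    We have $\ell_\alpha(\mu+\sigma z)=\sigma\int_a^b1_{\{a<z\le s\}}\,ds$ for every $z$, and therefore
    \begin{equation*}
        \mathcal{L}_N(\alpha)=\sigma\int_a^b\bigl[F(s)-F(a)\bigr]\,ds.
    \end{equation*}
    As $\sigma(b-a)=\alpha$, Proposition~\ref{prp:cdf} shows that replacing $F$ by $G$ changes this by at most $C\alpha/N$.
    An antiderivative of $G(s)$ is $s\Phi(s)+\phi(s)+\varepsilon s\phi(s)$, so
    \begin{equation*}
        \int_a^b\bigl[G(s)-G(a)\bigr]\,ds
        =b\bigl[\Phi(b)-\Phi(a)\bigr]+\phi(b)-\phi(a)
        +\varepsilon\Bigl\{b\bigl[\phi(b)-\phi(a)\bigr]+(b-a)a^2\phi(a)\Bigr\}.
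    \end{equation*}
    Multiplying by $\sigma$ gives $\mathcal{L}^{(0)}_\alpha+\mathcal{L}^{(1)}_\alpha/\sqrt N$.
\end{proof}
The uniform error bound and the expansion of the semi-hard probability in~\cite[Theorem~3.6 and Proposition~3.2]{kimura} follow as well, with no assumption on derivatives of a density.
\begin{corollary}
    The remainder in Theorem~\ref{thm:main} is $O(N^{-1})$ uniformly on bounded sets of margins.
    Moreover, uniformly in $\alpha>0$,
    \begin{equation*}
        \mathbb{P}(0<\mu+\sigma Z_N<\alpha)=\Phi(b)-\Phi(a)-\frac\gamma{6\sqrt N}\bigl[(b^2-1)\phi(b)-(a^2-1)\phi(a)\bigr]+O(N^{-1}).
    \end{equation*}
\end{corollary}
\begin{proof}
    The first claim is immediate.
    The probability equals $F(b-)-F(a)$, and Proposition~\ref{prp:cdf} passes to left limits because $G$ is continuous.
\end{proof}

\section{Concluding Remarks}
\label{sec:remarks}
\begin{itemize}
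    \item Our $\mathcal{L}^{(0)}_\alpha$ is the leading term of~\cite[Theorem~3.3]{kimura}, where $a$ and $b$ are called $\zeta_0$ and $\zeta_\alpha$.
    The first-order coefficient printed there is
    \begin{equation*}
        \frac\gamma6\Bigl\{(\alpha-\mu)\bigl[(b^2-1)\phi(b)-(a^2-1)\phi(a)\bigr]-\sigma\bigl[b^3\phi(b)-a^3\phi(a)\bigr]\Bigr\},
    \end{equation*}
    which reduces to $-\mathcal{L}^{(1)}_\alpha$ because $\alpha-\mu=\sigma b$.
    The discrepancy arises because $G'(z)=\phi(z)[1+\varepsilon(z^3-3z)]$, whereas the proof in~\cite{kimura} uses this density with $-\varepsilon$ in place of $\varepsilon$.

    \item Both corrections can be checked independently of Section~3.
    Let $\Delta$ be exponential with mean one and let $\alpha=1$.
    Then $\mu=\sigma=1$, $\gamma=2$, $\mathcal{L}^{(0)}_1=\phi(0)-\phi(1)$ and $\mathcal{L}^{(1)}_1=\phi(1)/3$.
    A sum of $N$ copies of $\Delta$ has a gamma law, and $(s^Ne^{-s})'=(N-s)s^{N-1}e^{-s}$, so
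    \begin{align*}
        \mathcal{L}_N(1)&=\int_{N-\sqrt N}^N\frac{N-s}{\sqrt N}\,\frac{s^{N-1}e^{-s}}{(N-1)!}\,ds
        =\frac{N^{N+1/2}e^{-N}}{N!}\Bigl[1-e^{\sqrt N}\bigl(1-N^{-1/2}\bigr)^N\Bigr]\\
        &=\phi(0)-\phi(1)+\frac{\phi(1)}{3\sqrt N}+O(N^{-1}),
    \end{align*}
    by Stirling's formula and the series for the logarithm.
    This agrees with Theorem~\ref{thm:main} and rules out the opposite sign.
    Also $\mathbb{E}\,\ell_1(\Delta)=e^{-1}\neq\mathcal{L}^{(0)}_1$, so the expansion fails, with either sign, for the loss of a single triplet.

    \item Moment assumptions alone would not suffice.
    Let $\Delta=\pm1$ with equal probabilities, $\alpha=1$ and $N=4m^2$.
    Stirling's formula gives $\mathbb{P}(Z_N=k/m)=\phi(k/m)/m+O(m^{-3})$ uniformly over integers $0\le k\le m$.
    The trapezoidal rule for $(1-z)\phi(z)$ on $[0,1]$ then yields $\mathcal{L}_N(1)=\mathcal{L}^{(0)}_1-\phi(0)/\sqrt N+O(N^{-1})$, although $\gamma=0$.

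    \item The saving over the standard route lies in Proposition~\ref{prp:cdf}.
    Esseen's inequality smooths with a kernel whose Fourier transform has compact support.
    Such a kernel has unbounded support, and its tails must be absorbed by a separate argument near a point of maximal error.
    An interval average has no tails, so monotonicity removes it in one line, and the only inversion it requires is~\eqref{eq:average}, which comes from scaling.
    The shortcut uses~\eqref{eq:cramer} at all high frequencies, so it is not a substitute for Esseen's inequality in general.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{weinberger}
K.~Q. Weinberger, L.~K. Saul, Distance metric learning for large margin nearest neighbor classification, J. Mach. Learn. Res. 10 (2009) 207--244.

\bibitem{schroff}
F.~Schroff, D.~Kalenichenko, J.~Philbin, FaceNet: a unified embedding for face recognition and clustering, in: Proc. IEEE Conference on Computer Vision and Pattern Recognition, 2015, pp. 815--823.

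\bibitem{kimura}
M.~Kimura, Edgeworth expansion for semi-hard triplet loss, arXiv:2503.12893 (2025).

\bibitem{cramer}
H.~Cram\'er, Random Variables and Probability Distributions, Cambridge University Press, 1937.

\bibitem{esseen}
C.-G. Esseen, Fourier analysis of distribution functions. A mathematical study of the Laplace--Gaussian law, Acta Math. 77 (1945) 1--125.

\bibitem{feller}
W.~Feller, An Introduction to Probability Theory and Its Applications, Vol.~II, 2nd ed., Wiley, 1971, Chapter~XVI.

\bibitem{petrov}
V.~V. Petrov, Sums of Independent Random Variables, Springer, 1975, Chapters~V and~VI.

\bibitem{fang}
X.~Fang, S.-H. Liu, Edgeworth expansion by Stein's method, arXiv:2211.04174 (2022).

\bibitem{vershynin}
R.~Vershynin, Two friendly proofs of the Berry--Esseen theorem, arXiv:2602.06234 (2026).

\bibitem{he}
H.~He, G.~Cheng, The Berry--Esseen constant conjecture is eventually true, arXiv:2609.06358 (2026).

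\bibitem{vonbahr}
B.~von Bahr, On the convergence of moments in the central limit theorem, Ann. Math. Statist. 36 (1965) 808--818.

\bibitem{pinelis}
I.~Pinelis, Positive-part moments via the Fourier--Laplace transform, J. Theoret. Probab. 24 (2011) 409--421; arXiv:0902.4214.

\end{thebibliography}

\end{document}
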